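# Optimal Interventional Complexity of PAC Generalization via Invariant Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Parulekar, Shanmugam and Shakkottai asked how many random interventions on a linear Structural Equation Model (SEM) are needed before every representation that is $\epsilon$-approximately invariant in training is $2\epsilon$-approximately invariant on a $1-\delta'$ fraction of unseen interventions. Their bounds scale as $n^4$ for general interventions on $n$ covariates, $k^4$ for hard interventions on $k$ nodes, and $d^{4k}$ for soft interventions on $k$ nodes of in-degree $d$. We show that for linear representations, at confidence $1-\delta$, the answer is
$$\Theta\!\left(\frac{D\min\{D,\log(1/\delta')\}+\log(1/\delta)}{\delta'}\right),$$
where $D$ is $n$, $k$ and $\min\{n,dk\}$ respectively. If the tolerance may not grow between training and test, the optimal dependence on $D$ is quadratic. We also reduce the number of samples per intervention by a factor of order $n^2$. No faithfulness assumption is used, and the upper bounds allow latent variables.

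## 1 Introduction

A diagnostic model trained at a few hospitals may learn to recognize the scanner instead of the disease. One safeguard is to accept a representation only if the same predictor on top of it is nearly optimal at every training hospital. This idea underlies invariant causal prediction [PBM16] and Invariant Risk Minimization (IRM) [ABGL19]. It is useful only if a representation that passes the test tends to pass again at a new hospital.

Parulekar, Shanmugam and Shakkottai [PSS22] gave a guarantee of this kind for linear SEMs whose training and test interventions are drawn from a common distribution. They write the invariance test as a halfspace in a space of monomials, and bound the number of environments by the number of monomials. That number is quartic in the size of the graph, and exponential in the number of sites for soft interventions. Since environments are expensive, we ask how many are really needed.

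### 1.1 Contributions

Let $\ell=\log(e/\delta')$. An entry $x$ below means that $O((x+\log\frac1\delta)/\delta')$ training interventions suffice.

| Interventions | Stated in [PSS22] | This paper, $\epsilon\to2\epsilon$ | This paper, $\epsilon\to\epsilon$, diagonal representations |
|---|---|---|---|
| General | $n^4$ | $n\min\{n,\ell\}$ | $n\ell$ |
| Hard, $k$ nodes | $k^4$ | $k\min\{k,\ell\}$ | $\min\{n,k^2\}\,\ell$ |
| Soft, $k$ nodes, in-degree $d$ | $d^{4k}$ | $dk\min\{dk,\ell\}$ | $\min\{n,d^2k^2\}\,\ell$ |

Our main result is the $\epsilon\to2\epsilon$ column (Theorems 3.4 and 4.2), with a matching lower bound (Theorem 3.5). It covers all linear representations and all heads, whereas [PSS22] treat diagonal representations and one fixed head. Counting parameters cannot give this result, because without the factor $2$ the complexity is quadratic in $D$ (Theorem 3.6).

In each environment we need $O(nL^2/\epsilon^2)$ samples, where $L$ is the scale parameter of [PSS22]. Their bound is $\tilde O(n^3L^2/\epsilon^2)$.

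Two points in the statements of [PSS22] need correction before the results can be compared. First, their theorems are displayed as set inclusions, while their proofs give a guarantee for each representation. We improve the latter guarantee. The inclusion itself needs exponentially many environments (Example 3.1 and Theorem 3.7). Second, their $\epsilon\to\epsilon$ bounds omit a factor $\log(1/\delta')$, which Theorem 3.6 shows to be necessary.

### 1.2 Related Work

**Invariant Risk Minimization:** Deterministic guarantees under general position conditions appear in [ABGL19, AWD+21], and limitations of IRM in [RRR21, KTSS21]. The closest work is [PSS22], whose model we adopt. We know of no later improvement of its bounds.

**Randomly Sampled Domains:** Dwork, Hu and Shao [DHS25] characterize the number of domains needed for domain generalization by a shattering dimension, up to a squared logarithm of the number of domains. Recent general results on scale-sensitive dimensions include [AMM+26, AHMW26]. Such results take a dimension as input. Our task is to determine the complexity of SEM interventions, including the logarithmic factors.

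**Geometric and Probabilistic Tools:** We use volumetric spanners [HKM14, BMV23], sign conditions on varieties [BPR05], and Barvinok's tensor power argument [Bar14]. Random projection followed by rounding is a known tool in sketching and margin theory [AK17, GKL20]. Restricting attention to a small region of possible errors follows [Han16], and pairing a forward with a backward martingale follows [ACSZ23]. Given our Lemma 3.2, the $\epsilon\to\epsilon$ upper bounds are routine parameter counts in the manner of [GJ95].

## 2 Model

### 2.1 Structural Equation Model

The vector $X=(X_{-t},X_t)\in\mathbb R^{n+1}$ consists of $n$ covariates and a target. In environment $\theta\in\Theta$,
$$X=B_\theta X+\eta^\theta .$$
The matrix $B_\theta$ is supported on the edges of a directed acyclic graph. The noise coordinates are independent and have finite second moments. The equation for $X_t$ does not depend on $\theta$. We write $B_\circ$ for the observational weights and $M_\theta=\mathbb E_\theta[XX^\top]$.

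### 2.2 Interventions

Fix a set $\mathtt{At}$ of at most $k\le n$ covariate nodes. We attach a dimension $D$ to each of three families.

*General Interventions* ($D=n$): The equations of all covariates may change.

*Hard Interventions* ($D=k$): Nodes of $\mathtt{At}$ are set to constants. Both the constants and the subset of nodes may depend on $\theta$.

*Soft Interventions* ($D=\min\{n,dk\}$): Each node of $\mathtt{At}$ has in-degree at most $d$, and its incoming weights may change.

**Sampling Model:** The training interventions $\Theta_{\rm train}=(\theta_1,\dots,\theta_m)$ and the test intervention $\theta$ are independent draws from an arbitrary distribution $\mathcal D$ on the family.

## 3 PAC-Invariant Representations

A representation $\Phi\in\mathbb R^{n\times n}$ with head $f\in\mathbb R^n$ has risk $\mathcal R^\theta_\Phi(f)=\mathbb E_\theta(f^\top\Phi^\top X_{-t}-X_t)^2$. As in [PSS22], invariance is measured by the gradient in the head:
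$$g_\theta(\Phi,f)=\|\nabla\mathcal R^\theta_\Phi(f)\|=\|2\Phi^\top JM_\theta w\|,\qquad J=[\,I_n\ \ 0\,],\quad w=(\Phi f,-1).\tag{1}$$
Let $\mathcal I^\epsilon(\theta)=\{(\Phi,f):g_\theta(\Phi,f)\le\epsilon\}$ and $\mathcal I^\epsilon(\Theta_{\rm train})=\bigcap_i\mathcal I^\epsilon(\theta_i)$.

**Definition 3.1.** The training set is *$(\kappa,\delta')$-certifying* if, for every $\epsilon\ge0$ and every $(\Phi,f)\in\mathcal I^\epsilon(\Theta_{\rm train})$,
$$\mathbb P_{\theta\sim\mathcal D}\big((\Phi,f)\notin\mathcal I^{\kappa\epsilon}(\theta)\big)\le\delta'.$$
We call $\kappa\ge1$ the *slack*.

### 3.1 Motivation for a Guarantee per Representation

Definition 3.1 covers any rule that picks a representation from the training data, and it has the order of quantifiers that the PAC argument of [PSS22] delivers. Their displayed statements have the stronger form
$$\mathbb P_{\theta\sim\mathcal D}\big(\mathcal I^\epsilon(\Theta_{\rm train})\subseteq\mathcal I^{\kappa\epsilon}(\theta)\big)\ge1-\delta',\tag{2}$$
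with $\kappa\in\{1,2\}$. Here the failing representation may depend on the test intervention, and no polynomial bound is possible.

**Example 3.1.** Set $X_{-t}=a/2$ by hard interventions, with $a$ uniform on $\{\pm1\}^n$. Let $X_t$ be centered noise with no parents. For $b\in\{\pm1\}^n$ put $\Phi_b=(6\epsilon n^{-3/2})^{1/2}\operatorname{diag}(b)$. Then (1) gives
$$g_a(\Phi_b,\mathbf 1)=3\epsilon\,|a^\top b|/n .$$
Fix any training vectors $a_1,\dots,a_m$ and let $b$ be the test intervention. By Hoeffding's inequality, with probability at least $1-2me^{-n/18}$ we have $|a_i^\top b|\le n/3$ for all $i$. Then $(\Phi_b,\mathbf 1)\in\mathcal I^\epsilon(\Theta_{\rm train})$, but $g_b(\Phi_b,\mathbf 1)=3\epsilon$. So (2) with $\kappa\le2$ and $\epsilon>0$ forces $m\ge\frac12(1-\delta')e^{n/18}$.

### 3.2 PAC Formulation

An intervention affects the gradient only through a small matrix. The following lemma is proved in Appendix D.

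**Lemma 3.2.** In each of the three families there are matrices $Z_\theta\in\mathbb R^{4D\times4D}$ with the following property. For every $(\Phi,f)$ there are a square matrix $A$ and a vector $u$ such that $g_\theta(\Phi,f)=\|AZ_\theta u\|$ for all $\theta$.

The pair $(A,u)$ has on the order of $D^2$ parameters. Our main technical result says that, with constant slack, it generalizes as if it had on the order of $D$.

**Theorem 3.3.** For each $\kappa>1$ there is a constant $C_\kappa$ with the following property. Let $Z,Z_1,\dots,Z_m$ be i.i.d. random $D\times D$ matrices with any law. Let $\delta,\delta'\in(0,1)$ and
$$m\ge C_\kappa\,\frac{D\min\{D,\log(e/\delta')\}+\log(1/\delta)}{\delta'}.\tag{3}$$
Then with probability at least $1-\delta$, every $(A,u)$ with $\max_i\|AZ_iu\|\le1$ satisfies $\mathbb P_Z(\|AZu\|>\kappa)\le\delta'$.

*Proof Sketch.* We express the vectors $Z_iu$ through a volumetric spanner of size $2D$. In these coordinates $A$ can be replaced by a lattice matrix with logarithmically many rows and $O_\kappa(1)$ bits per entry on average. The coordinates depend on $u$, and we control this dependence by counting sign conditions on a variety of dimension $D$. This gives the term $D\log(e/\delta')$. A separate argument confines all errors to a region of probability $e^{O_\kappa(D)}\delta'$, which caps the logarithm at $O_\kappa(D)$. The full proof is in Appendix C.

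### 3.3 The Interventional Complexity of the Three Families

The upper bounds below are proved in Appendix D and the lower bounds in Appendix E. In the lower bounds we assume $D\ge3$, $\delta\le1/4$ and $\delta'\le2^{-10}$.

**Theorem 3.4.** Fix $\kappa>1$. In each of the three families, if $m$ satisfies (3) with a large enough $C_\kappa$, then $\Theta_{\rm train}$ is $(\kappa,\delta')$-certifying with probability at least $1-\delta$.

**Theorem 3.5.** For each $\kappa\ge1$ there is $c_\kappa>0$ with the following property. Each family contains an SEM and a distribution $\mathcal D$ such that, if
$$m\le c_\kappa\,\frac{D\min\{D,\log(1/\delta')\}+\log(1/\delta)}{\delta'},$$
then $\Theta_{\rm train}$ fails to be $(\kappa,\delta')$-certifying with probability greater than $\delta$. The head can be prescribed in advance.

In the hard and soft families with $n\ge D/\delta'$, the failing representation can be taken diagonal. In all cases, diagonal representations require $\Omega((D+\log\frac1\delta)/\delta')$ interventions.

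**Theorem 3.6.** In each family, the worst-case number of interventions needed to be $(1,\delta')$-certifying with probability $1-\delta$ is
$$\Theta\!\left(\frac{V\log(1/\delta')+\log(1/\delta)}{\delta'}\right).$$
Here $V=D^2$ for all linear representations, and $V=\min\{n,D^2\}$ for diagonal representations.

**Theorem 3.7.** In each family, with probability at least $1-\delta$, the inclusion (2) holds for all $\epsilon\ge0$ in either of these cases:

1. $\kappa=6D$ and $m\ge8(16D^2+\log\frac1\delta)/\delta'$;
2. $\kappa>1$ is fixed and $m\ge8(C_\kappa^D+\log\frac1\delta)/\delta'$.

**The Value of Slack:** For hard interventions on a large graph and constant $\delta,\delta'$, keeping the tolerance at $\epsilon$ costs $\Theta(k^2)$ environments. Relaxing it to $1.01\epsilon$ costs $\Theta(k)$. Both statements hold even for diagonal representations.

**Exact Invariance:** At $\epsilon=0$ slack has no effect. The first case of Theorem 3.7 then gives the full inclusion from polynomially many environments.

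**Latent Variables:** All upper bounds hold if we observe $SX$ for a fixed unknown matrix $S$, with $n$ the number of observed covariates.

**A Remaining Gap:** Suppose we restrict to diagonal representations, with $\kappa>1$ and $n<D/\delta'$. Then our upper and lower bounds differ by a factor of order at most $\min\{D,\log(1/\delta')\}$.

## 4 Finite Samples

We now observe $N$ independent samples from each training environment. Let $\hat{\mathcal I}^\epsilon(\Theta_{\rm train})$ be defined as before, with the empirical second moment matrix in (1).

**Assumption 4.1.** We consider only pairs with $\|\Phi\|_2\le1$ and $\|f\|\le R$. For every $\theta$,
$$\mathbb E_\theta\big[\|X_{-t}\|^2(R^2\|X_{-t}\|^2+X_t^2)\big]\le\sigma^2 .$$

**Theorem 4.2.** There is an absolute constant $C$ with the following property. Under Assumption 4.1, let $\epsilon>0$, let $N\ge144\sigma^2/\epsilon^2$, and let
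$$m\ge C\,\frac{D\min\{D,\log(e/\delta')\}+\log(1/\delta)}{\delta'},\qquad D=\begin{cases}k&\text{hard interventions,}\\ \min\{n,dk\}&\text{soft interventions,}\\ n&\text{general interventions.}\end{cases}$$
Then with probability at least $1-\delta$, every $(\Phi,f)\in\hat{\mathcal I}^\epsilon(\Theta_{\rm train})$ satisfies
$$\mathbb P_{\theta\sim\mathcal D}\big((\Phi,f)\in\mathcal I^{2\epsilon}(\theta)\big)\ge1-\delta'.$$

The proof is in Appendix F. For comparison, [PSS22] require
$$N=\frac{4nL^2}{\epsilon^2}\Big(\log\frac{2nm}{\delta}+n^2\log\big(1+8n^{3/2}/\epsilon\big)\Big).$$
In their Hoeffding step, $L$ bounds $\|\Phi^\top X_{-t}(X_{-t}^\top\Phi f-X_t)\|_\infty$. With $f=\mathbf 1$ and $R=\sqrt n$, maximizing over diagonal sign matrices $\Phi$ shows that $L\ge\|X_{-t}\|_\infty(\|X_{-t}\|_1+|X_t|)$. Since $\|x\|^2\le\|x\|_\infty\|x\|_1$ and $\|x\|^2\le n\|x\|_\infty^2$, Assumption 4.1 holds with $\sigma^2=nL^2$. So $N\ge144nL^2/\epsilon^2$ suffices. We do not claim that this value of $N$ is optimal.

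## References

[ABGL19] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.

[ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023.

[AHMW26] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.

[AK17] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS 2017.

[AMM+26] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.

[AWD+21] K. Ahuja, J. Wang, A. Dhurandhar, K. Shanmugam, K. Varshney. Empirical or invariant risk minimization? A sample complexity perspective. ICLR 2021.

[Bar14] A. Barvinok. Thrifty approximations of convex bodies by polytopes. IMRN, 2014. arXiv:1206.3993.

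[BMV23] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

[BPR05] S. Basu, R. Pollack, M.-F. Roy. On the Betti numbers of sign conditions. Proc. AMS 133:965–974, 2005.

[DHS25] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704.

[GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.

[GKL20] A. Grønlund, L. Kamma, K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. ICML 2020.

[Han16] S. Hanneke. Refined error bounds for several learning algorithms. JMLR 17, 2016.

[HKM14] E. Hazan, Z. Karnin, R. Meka. Volumetric spanners: an efficient exploration basis for learning. COLT 2014.

[KTSS21] P. Kamath, A. Tangella, D. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? AISTATS 2021.

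[PBM16] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction. JRSS B 78, 2016.

[PSS22] A. Parulekar, K. Shanmugam, S. Shakkottai. PAC generalization via invariant representations. arXiv:2205.15196; also ICML 2023. We quote the arXiv version.

[RRR21] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR 2021.

## A Notation

Unmarked vector norms are Euclidean. For matrices, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural.

Let $h(Z,\pi)\ge0$ be continuous in a matrix $Z$ and a Euclidean parameter $\pi$. Unless stated otherwise, $\pi=(A,u)$ and $h(Z,\pi)=\|AZu\|$. A family $\mathcal H$ of subsets of $[M]$ *$\kappa$-separates* a list $Z_1,\dots,Z_M$ if for each $\pi$ some $H\in\mathcal H$ satisfies
$$\{i:h(Z_i,\pi)>\kappa\}\subseteq H\subseteq\{i:h(Z_i,\pi)>1\}.$$

By Fatou's lemma, the set of $\pi$ with $\mathbb P(h(Z,\pi)>\kappa)>\delta'$ is open. The failure events below are therefore projections of $\sigma$-compact sets, and so are measurable.

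## B Auxiliary Results

The first lemma is known [HKM14, BMV23]. We include the determinant maximization proof.

**Lemma B.1.** Any finite list of vectors $z_i$ in a real vector space of dimension $p$ has a sublist $S$ with $|S|\le2p$ such that each $z_i$ equals $\sum_{j\in S}c_jz_j$ for some $c$ with $\|c\|\le1$.

*Proof.* We may assume that the list spans $\mathbb R^p$ and has more than $2p$ entries. Choose $S$ of size $2p$ to maximize $\det G$, where $G=\sum_{j\in S}z_jz_j^\top$. Members of $S$ represent themselves.

For $i\notin S$ put $\tau=z_i^\top G^{-1}z_i$ and $G'=G+z_iz_i^\top$, so that $\det G'=(1+\tau)\det G$. The $2p+1$ numbers $z_j^\top G'^{-1}z_j$, for $j\in S\cup\{i\}$, sum to $p$. One of them is below $1/2$, and deleting that vector leaves a determinant above $\frac12(1+\tau)\det G$. Maximality gives $\tau\le1$. The coefficients $c_j=z_j^\top G^{-1}z_i$ represent $z_i$ and satisfy $\|c\|^2=\tau$. ∎

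**Lemma B.2** ([BPR05]). Let $\mathcal V\subseteq\mathbb R^q$ be the common zero set of finitely many polynomials of degree at most $b$, and suppose it has dimension $\nu\ge1$. Then the number of sign vectors that $M\ge\nu$ polynomials of degree at most $b$ take on $\mathcal V$ is at most
$$\sum_{j=0}^{\nu}\binom Mj4^j\,b(2b-1)^{q-1}\le(4eM/\nu)^\nu(2b)^q .$$

The next lemma is the classical double sampling argument, in a form similar to the one used in [DHS25].

**Lemma B.3.** Let $V\ge1$. Suppose every list of $M\ge2V$ matrices is $\kappa$-separated by a family of size at most $(eM/V)^{C_0V}$. Let $Z,Z_1,\dots,Z_m$ be i.i.d., with
$$m\ge C\,\frac{V\log(e/\delta')+\log(1/\delta)}{\delta'},$$
where $C$ depends only on $C_0$. Then with probability at least $1-\delta$, every $\pi$ with $\max_ih(Z_i,\pi)\le1$ satisfies $\mathbb P(h(Z,\pi)>\kappa)\le\delta'$.

*Proof.* Draw $m$ further matrices. Suppose some $\pi$ violates the conclusion for the first $m$. Since $m\delta'\ge8$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $m\delta'/2$ of the new matrices have $h>\kappa$. In that case some member of the separating family for the $2m$ matrices has at least $m\delta'/2$ elements, all in the second half.

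Now fix the $2m$ matrices and their separating family, and swap positions $i$ and $m+i$ independently at random. This preserves the joint law. A given set of at least $m\delta'/2$ elements lands in the second half with probability at most $2^{-m\delta'/2}$. The failure probability is therefore at most
$$2(2em/V)^{C_0V}\,2^{-m\delta'/2}.$$
Write $\log(2em/V)=\log(2e/\delta')+\log(m\delta'/V)$. For large $C$ we have $C_0V\log(m\delta'/V)\le m\delta'/10$, and the bound is at most $\delta$. ∎

## C Generalization for Random Matrices

### C.1 A Small Separating Family

**Lemma C.1.** For $\kappa>1$ and $M\ge2D$, every list $Z_1,\dots,Z_M\in\mathbb R^{D\times D}$ is $\kappa$-separated by a family of size at most $(eM/D)^{O_\kappa(D)}$.

*Proof.* Choose $\gamma\in(0,1/2]$, depending only on $\kappa$, such that
$$\tau:=(1+2\gamma)(1+\gamma^2)\le(1-\gamma)\kappa^2 .$$
Fix $(A,u)$. Replacing it by $(A/s,su)$ for a large $s$, we may assume $\|A\|_2\le1$. Let
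$$I_0=\{i:\|AZ_iu\|\le1\},\qquad I_1=\{i:\|AZ_iu\|>\kappa\}.$$

*Step 1: change coordinates.* Apply Lemma B.1 to $(Z_iu)_{i\in I_0}$ to obtain $S\subseteq I_0$ with $|S|\le2D$. Let $W=W_S(u)$ be the $D\times3D$ matrix whose columns are the vectors $Z_ju$ for $j\in S$, then $2D-|S|$ zero columns, then the columns of the $D\times D$ identity. We have $WW^\top\succeq I$. The vector
$$c_i=W^\top(WW^\top)^{-1}Z_iu$$
is the minimum norm solution of $Wc=Z_iu$. Hence $\|c_i\|\le1$ for $i\in I_0$.

Put $Q=\begin{pmatrix}AW\\ \gamma I_{3D}\end{pmatrix}$. Every column of $AW$ has norm at most $1$, so $\|Q\|_F^2\le3D(1+\gamma^2)$. Also $\|Qc\|\ge\gamma\|c\|$ for every $c$. Since $\|Qc_i\|^2=\|AZ_iu\|^2+\gamma^2\|c_i\|^2$,
$$\|Qc_i\|^2\le1+\gamma^2\quad(i\in I_0),\qquad\|Qc_i\|^2>\kappa^2\quad(i\in I_1).\tag{4}$$

*Step 2: project and round.* Let $x$ be a standard Gaussian vector. Round each coordinate of $Q^\top x$, independently and without bias, to a neighboring point of $\gamma^2\mathbb Z$. Call the result $y$.

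Given $x$, the rounding errors are independent and centered, and each lies in an interval of length $\gamma^2$. For a fixed $c$, they contribute at most $\gamma^4\|c\|^2/4\le\gamma\|Qc\|^2$ to the variance of $y^\top c$. By Hoeffding's lemma the same bound holds for their subgaussian variance proxy. Thus
$$\|Qc\|^2\le\mathbb E(y^\top c)^2\le(1+\gamma)\|Qc\|^2,\qquad\mathbb Ee^{\lambda y^\top c}\le e^{\lambda^2\|Qc\|^2}\quad(\lambda\in\mathbb R).$$

Let $K$ have $r$ independent rows distributed as $y^\top$. By Bernstein's inequality for the subexponential variables $(y^\top c)^2$,
$$(1-\gamma)\|Qc\|^2\le\|Kc\|^2/r\le(1+2\gamma)\|Qc\|^2\tag{5}$$
except with probability $2e^{-\alpha\gamma^2r}$, where $\alpha>0$ is absolute. Take $r=\lceil\alpha^{-1}\gamma^{-2}\log(6M/D)\rceil$, so that this probability is at most $D/(3M)$.

By Markov's inequality, with probability at least $2/3$, (5) fails for at most $D$ of the vectors $c_1,\dots,c_M$. Also $\mathbb E\|K\|_F^2\le r(1+\gamma)\|Q\|_F^2\le6rD$. So with probability at least $2/3$, $K$ lies in
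$$\mathcal K=\{K\in(\gamma^2\mathbb Z)^{r\times3D}:\|K\|_F^2\le18rD\}.$$
Fix a $K$ with both properties, and define
$$H(S,K,u)=\big\{i:\|KW_S(u)^\top(W_S(u)W_S(u)^\top)^{-1}Z_iu\|^2>r\tau\big\}.$$
By (4) and (5), changing the membership of at most $D$ indices turns this into a set that contains $I_1$ and misses $I_0$.

*Step 3: count.* Let $\mathcal H$ consist of all sets that differ in at most $D$ indices from some $H(S,K,u)$ with $|S|\le2D$, $K\in\mathcal K$ and $u\in\mathbb R^D$. By Step 2, $\mathcal H$ is $\kappa$-separating.

There are at most $(eM/2D)^{2D}$ choices of $S$, and at most $(eM/D)^D$ choices of the changed indices. For $K\in\mathcal K$, the $3rD$ integer entries of $K/\gamma^2$ have absolute values summing to at most $8rD/\gamma^2$, by Cauchy–Schwarz. Hence $|\mathcal K|\le2^{6rD+8rD/\gamma^2}$.

It remains to count the sets $H(S,K,u)$ for fixed $S$ and $K$. Consider
$$\mathcal V=\{(u,\Gamma)\in\mathbb R^D\times\mathbb R^{r\times D}:\Gamma\,W_S(u)W_S(u)^\top=KW_S(u)^\top\}.$$
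These equations have degree at most $3$. Since $W_S(u)W_S(u)^\top$ is invertible for every $u$, the variety $\mathcal V$ is the graph of a smooth rational map on $\mathbb R^D$. It therefore has dimension $D$.

The set $H(S,K,u)$ is determined by the signs of the $M$ quartics $\|\Gamma Z_iu\|^2-r\tau$ at the point of $\mathcal V$ above $u$. Lemma B.2 leaves at most $(4eM/D)^D8^{(r+1)D}$ possibilities. Multiplying the four counts and using $r=O_\kappa(\log(eM/D))$ proves the lemma. ∎

### C.2 A Region Containing All Errors

For an integer $j\ge1$ put $p=\binom{D+j-1}{j}^2$ and $\kappa_j=(2p)^{1/(2j)}$. Define the open set
$$\Omega(Z_1,\dots,Z_s)=\Big\{Z:\ \|AZu\|>\kappa_j\max_{i\le s}\|AZ_iu\|\ \text{ for some }(A,u)\Big\},$$
where an empty maximum is $0$.

For $j=1$ we have $p=D^2$ and $\kappa_1=\sqrt2D$. For $j=\lambda D$ with $\lambda$ a positive integer, we have $p\le(e(1+\lambda))^{2D}$ and $\kappa_j\le(2e(1+\lambda))^{1/\lambda}$. So for each $\kappa>1$ there is a $j$ with
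$$\kappa_j\le\kappa,\qquad\log p=O_\kappa(D).\tag{6}$$

**Lemma C.2.** Let $Z,Z_1,\dots,Z_m$ be i.i.d. With probability at least $1-\delta$,
$$\mathbb P_Z\big(Z\in\Omega(Z_1,\dots,Z_m)\big)\le8\big(p+\log\tfrac1\delta\big)/m .$$

*Proof.* We first show that, in any finite list, at most $2p$ entries lie in the set $\Omega$ generated by the other entries. The polynomials $(v,u)\mapsto(v^\top Z_iu)^j$ are homogeneous of degree $j$ in each of $v$ and $u$, so they lie in a space of dimension $p$. Lemma B.1 and Cauchy–Schwarz give a sublist $S$ with $|S|\le2p$ such that
$$|v^\top Z_iu|^j\le\sqrt{2p}\,\max_{l\in S}|v^\top Z_lu|^j\qquad\text{for all }i,v,u.$$
Take $v=A^\top y$ and maximize over unit vectors $y$. This gives $\|AZ_iu\|\le\kappa_j\max_{l\in S}\|AZ_lu\|$. So no entry outside $S$ lies in the set generated by the others.

Let $\xi_s$ be the indicator of $Z_s\in\Omega(Z_1,\dots,Z_{s-1})$, and let $\omega_s=\mathbb P_Z(Z\in\Omega(Z_1,\dots,Z_s))$. The sequence $\omega_s$ is nonincreasing. The sums and products below run over $m/2<s\le m$.

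Condition on the multiset $\{Z_1,\dots,Z_s\}$ and on $Z_{s+1},\dots,Z_m$. This determines $\xi_{s+1},\dots,\xi_m$. By exchangeability and the first paragraph, $\xi_s=1$ with conditional probability at most $2p/s$. Applying this for increasing $s$ gives
$$\mathbb E\,2^{\sum\xi_s}\le\prod(1+2p/s)\le e^{2p}.$$

Conditioning instead on the past, $\mathbb E[2^{-\xi_s}\mid Z_1,\dots,Z_{s-1}]=1-\omega_{s-1}/2\le e^{-\omega_{s-1}/2}$. Hence
$$\mathbb E\big[2^{-\sum\xi_s}e^{\sum\omega_{s-1}/2}\big]\le1 .$$

Cauchy–Schwarz applied to the last two displays gives $\mathbb Ee^{\sum\omega_{s-1}/4}\le e^p$. Since $\sum\omega_{s-1}\ge m\omega_m/2$, we obtain $\mathbb Ee^{m\omega_m/8}\le e^p$. Markov's inequality finishes the proof. ∎

### C.3 Proof of Theorem 3.3

Lemmas C.1 and B.3 show that
$$O_\kappa\!\left(\frac{D\log(e/\delta')+\log(1/\delta)}{\delta'}\right)\tag{7}$$
samples suffice. Adding samples preserves the conclusion. It therefore remains to treat $2m'$ samples with $m'\delta'\ge C(D^2+\log\frac3\delta)$, where $C\ge8$ is large in terms of $\kappa$.

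Choose $j$ as in (6). Let $\Omega$ be generated by the first $m'$ samples, and let $\omega$ be its probability. By Lemma C.2, except with probability $\delta/3$,
$$\omega\le8(p+\log\tfrac3\delta)/m'\le p\delta'.$$
Condition on such a first half. Any $(A,u)$ with $\max_i\|AZ_iu\|\le1$ satisfies $\|AZu\|\le\kappa$ for all $Z\notin\Omega$. If $\omega\le\delta'$, we are done.

Otherwise, by the Chernoff bound, at least $m'\omega/2$ samples of the second half fall in $\Omega$, except with probability $e^{-m'\omega/8}\le\delta/3$. Given their positions, these samples are i.i.d. from the law of $Z$ conditioned on $\Omega$. Apply (7) to that law, with accuracy $\delta'/\omega\ge1/p$ and confidence parameter $\delta/3$. The number of samples required is
$$O_\kappa\big(D\log(ep)+\log\tfrac3\delta\big)\,\omega/\delta'.$$
By (6), this is at most $m'\omega/2$ when $C$ is large. So every such $(A,u)$ satisfies $\mathbb P(\|AZu\|>\kappa)\le\omega\cdot\delta'/\omega=\delta'$. ∎

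## D Intervention Models

### D.1 Proof of Lemma 3.2

A rectangular $A$ can be replaced by $(A^\top A)^{1/2}$, and matrices can be padded with zeros. So it suffices to find square matrices $Z_\theta$ of size at most $4D$.

**General Interventions:** By (1), we can take $Z_\theta=M_\theta$, of size $n+1$. This also covers soft interventions with $dk\ge n$.

**Hard and Soft Interventions:** Let the columns of $P$ be the coordinate vectors of the nodes in $\mathtt{At}$. In both families,
$$B_\theta=B_\circ+PG_\theta F$$
for some matrices $G_\theta$ and a fixed matrix $F$ with $q$ rows. For hard interventions, $F=P^\top B_\circ$ and $G_\theta$ is diagonal with entries in $\{0,-1\}$, so $q\le k$. For soft interventions, $F$ selects the parents of $\mathtt{At}$, so $q\le dk$.

Write $\eta^\theta=\eta^\circ+P\zeta$, where $\eta^\circ$ vanishes on $\mathtt{At}$. Put $T=(I-B_\circ)^{-1}$ and $Y=T\eta^\circ$. Then $Y$ is independent of $\zeta$, and its law does not depend on $\theta$. With $\xi=G_\theta FX+\zeta$, the structural equations give
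$$X=Y+TP\xi,\qquad(I-G_\theta FTP)\,\xi=G_\theta FY+\zeta .$$
The matrix multiplying $\xi$ in the second equation is invertible, because
$$\det(I-G_\theta FTP)=\det(I-TPG_\theta F)=\det\big(T(I-B_\theta)\big)=1 .$$

Let $M_\circ=\mathbb E[YY^\top]$. Solving for $\xi$ shows that the columns of $\mathbb E[Y\xi^\top]$ lie in the span of $\mathbb EY$ and the columns of $M_\circ F^\top$. Now
$$M_\theta-M_\circ=\mathbb E[Y\xi^\top](TP)^\top+TP\,\mathbb E[\xi Y^\top]+TP\,\mathbb E[\xi\xi^\top](TP)^\top .$$
The range of this symmetric matrix lies in the span of $\mathbb EY$ and the columns of $M_\circ F^\top$ and $TP$. That space does not depend on $\theta$, and it has dimension at most $k+q+1$.

Let the columns of $U$ be an orthonormal basis of this space. Then $M_\theta=M_\circ+UN_\theta U^\top$ for some $N_\theta$, and
$$2\Phi^\top JM_\theta w=\underbrace{2\Phi^\top J\,[\,M_\circ w\ \ U\,]}_{A}\ \underbrace{\begin{pmatrix}1&0\\0&N_\theta\end{pmatrix}}_{Z_\theta}\ \underbrace{\begin{pmatrix}1\\U^\top w\end{pmatrix}}_{u}.$$
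The size of $Z_\theta$ is at most $k+q+2\le4D$.

**Indirect Observations:** If we observe $SX$, replace $J$ by $JS$ and $w$ by $S^\top w$ in the last display. For general interventions use $Z_\theta=SM_\theta S^\top$. ∎

### D.2 Proofs of the Upper Bounds

*Theorem 3.4.* Apply Theorem 3.3 to $Z_\theta$. For $\epsilon>0$ use the pair $(A/\epsilon,u)$, with $(A,u)$ from Lemma 3.2. The case $\epsilon=0$ follows by letting $\epsilon\downarrow0$. ∎

*Theorem 3.6, upper bounds.* The function $\|AZu\|^2$ is a quartic in $O(D^2)$ parameters. For diagonal representations we can also take $Z=M_\theta$, $\pi=(\phi,f,\lambda)$ and $h=|\lambda|\,g_\theta(\operatorname{diag}\phi,f)$, where $\lambda$ stands for $1/\epsilon$. Then $h^2$ has degree at most $8$ in $2n+1$ parameters.

With $q$ parameters, Lemma B.2 for $\mathcal V=\mathbb R^q$ bounds the number of sets $\{i:h(Z_i,\pi)^2>1\}$ by $(64eM/q)^q$. These sets form a $1$-separating family, so Lemma B.3 applies with $V=q$. The case $\epsilon=0$ again follows by a limit. ∎

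*Theorem 3.7.* If $Z_\theta\notin\Omega(Z_{\theta_1},\dots,Z_{\theta_m})$, then $g_\theta(\Phi,f)\le\kappa_j\max_ig_{\theta_i}(\Phi,f)$ for all $(\Phi,f)$ at once. Apply Lemma C.2 in dimension $4D$, with $j=1$ in the first case and with $j$ as in (6) in the second. ∎

## E Lower Bounds

### E.1 Reduction to Quadratic Forms

Let $1\le\nu\le D/2$. We construct SEMs with interventions indexed by $a\in\mathbb R^\nu$, such that $X_{[\nu]}=(X_1,\dots,X_\nu)$ satisfies
$$\mathbb E_a[X_{[\nu]}X_t]=a.\tag{8}$$
All noise terms are independent and centered, with unit variance. Unused covariates are isolated nodes.

*Hard and general families.* Intervene to set $X_{[\nu]}=a$ and $X_{\nu+1}=1$, and let $X_t=X_{\nu+1}+\eta_t$. This uses $\nu+1\le D$ covariates.

*Soft family.* Let $X_1,\dots,X_\nu$ be source nodes, split into $\lceil\nu/d\rceil\le k$ groups of size at most $d$. For each group $G$ add an intervention site $X_G=\sum_{i\in G}a_iX_i+\eta_G$. Let $X_t=\sum_GX_G+\eta_t$. This uses at most $2\nu\le n$ covariates.

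In either model we may add *readout nodes* $X_b=b^\top X_{[\nu]}+\eta_b$ for fixed vectors $b$. They satisfy $\mathbb E_a[X_bX_t]=b^\top a$.

**Lemma E.1.** Let $\mathcal D$ have finite support. Suppose a matrix $Q\succeq0$ and a subset $\mathcal T$ of the support, of probability greater than $\delta'$, satisfy
$$\min_{a\in\mathcal T}a^\top Qa>\kappa^2\max_{a\in\Theta_{\rm train}}a^\top Qa .$$
Then $\Theta_{\rm train}$ is not $(\kappa,\delta')$-certifying, for any prescribed head. The failing representation can be taken diagonal if $Q$ is diagonal, or if $Q=\sum_bq_bbb^\top$ with $q_b\ge0$ and $b$ ranging over readout nodes.

*Proof.* Rescale $Q$ so that $a^\top Qa<1$ in training and $a^\top Qa>\kappa^2$ on $\mathcal T$. Let $\Phi_0$ equal $Q^{1/2}$ on the block of $X_{[\nu]}$ and zero elsewhere. In the readout case, let $\Phi_0$ instead be diagonal, with entry $\sqrt{q_b}$ at $X_b$ and zero elsewhere. By (1) and (8),
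$$g_a(\tfrac\epsilon2\Phi_0,f)/\epsilon\ \longrightarrow\ \|\Phi_0^\top\mathbb E_a[X_{-t}X_t]\|=(a^\top Qa)^{1/2}\qquad\text{as }\epsilon\to0 .$$
The support is finite, so $(\frac\epsilon2\Phi_0,f)$ violates Definition 3.1 for all small $\epsilon$. ∎

We also need a coupon collector estimate. Suppose $M$ distinct outcomes each have probability $\rho\le1/2$, and let $Y$ count those not seen in $m$ draws. The indicators of being unseen have nonpositive covariances, because $1-2\rho\le(1-\rho)^2$. So $\operatorname{Var}Y\le\mathbb EY$, and
$$\mathbb EY\ge Me^{-2\rho m},\qquad\mathbb P(Y\le\mathbb EY/2)\le4/\mathbb EY.\tag{9}$$

### E.2 Proof of Theorem 3.5

Take $\nu=\lfloor D/2\rfloor$. It suffices to prove each summand of the bound separately.

**The confidence term.** Let $a=e_1$ with probability $2\delta'$, and $a=0$ otherwise. If $m<\log(1/\delta)/(4\delta')$, then $e_1$ is unseen with probability at least $e^{-4\delta'm}>\delta$. Apply Lemma E.1 with $Q=e_1e_1^\top$.

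**The linear term for diagonal representations.** Give each of $e_1,\dots,e_\nu$ probability $4\delta'/\nu$, and put the remaining mass on $0$. If $m\le\nu/(16\delta')$, the expected number of these vectors that are seen is at most $\nu/4$. So with probability at least $1/2$ the unseen ones have total mass at least $2\delta'$. Let $Q$ be the coordinate projection onto them.

**The main term.** Put $c=1/(16\kappa^2)$. We may assume $e^{c\nu}\ge256$, since otherwise $D=O_\kappa(1)$ and the confidence term dominates. Set
$$s=\lfloor c\nu\rfloor,\qquad\Lambda=\big\lfloor\min\{1/(2\delta'),e^{c\nu}\}\big\rfloor\ge256,\qquad M=s\Lambda .$$
Choose $a_1,\dots,a_M$ independently and uniformly from $\{\pm\nu^{-1/2}\}^\nu$. Let $\mathcal D$ pick each index with probability $2\delta'/s$, and put the remaining mass on $0$.

Let $m=\lfloor s\log\Lambda/(8\delta')\rfloor$. Smaller $m$ only makes failure more likely. By (9), the expected number of unseen indices is at least $s\sqrt\Lambda\ge16s$, and at least $s$ are unseen with probability at least $3/4$. On this event let $T$ consist of the first $s$ unseen indices, and put
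$$Q=\sum_{j\in T}a_ja_j^\top .$$
The set $T$ has mass $2\delta'$, and $a_i^\top Qa_i\ge1$ for $i\in T$.

The set $T$ is independent of the vectors. Fix $i\notin T$ and condition on $a_i$. The variables $\sqrt\nu\,a_i^\top a_j$, for $j\in T$, are independent normalized Rademacher sums, so $\mathbb E\exp(\nu(a_i^\top a_j)^2/4)\le\sqrt2$. By Markov's inequality and a union bound,
$$\mathbb P\big(\exists i\notin T:\ a_i^\top Qa_i\ge\kappa^{-2}\big)\le s\Lambda\,2^{s/2}e^{-4c\nu}\le e^{-2c\nu}\le\tfrac14 ,$$
where we used $s2^{s/2}\le e^s$.

By averaging, there is a fixed choice of the vectors for which Lemma E.1 applies with probability at least $1/2>\delta$. Finally,
$$s\log\Lambda=\Omega_\kappa\big(D\min\{D,\log(1/\delta')\}\big).$$
If $n\ge D/\delta'$, there is room for $M\le D/(2\delta')$ readout nodes, one for each $a_j$. The failing representation is then diagonal. ∎

### E.3 Proof of the Lower Bounds in Theorem 3.6

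Take $\nu=\lfloor D/2\rfloor$ for general representations, and $\nu=\min\{\lfloor D/2\rfloor,\lfloor\sqrt{n/3}\rfloor\}$ for diagonal ones. In both cases $\nu^2=\Theta(V)$. The confidence term was proved above.

First suppose $\nu\ge3$. Let $s=\lfloor\nu/3\rfloor$, and name $3s$ distinct coordinate vectors $x_i,y_j,z_j$ for $i,j\in[s]$. Let $\Lambda=\lfloor1/(4\delta')\rfloor\ge256$. For each of $\Lambda$ equally spaced angles $\psi$ on the circle, put $w_{j,\psi}=y_j\cos\psi+z_j\sin\psi$. Let $\mathcal D$ be uniform on the $s^2\Lambda$ points $x_i+w_{j,\psi}$.

Suppose $m\le s^2\Lambda\log\Lambda/4$. For each pair $(i,j)$, the expected number of unseen angles is at least $\sqrt\Lambda\ge16$. By (9), the pair has an unseen angle $\psi_{ij}$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ the set $\mathcal P$ of such pairs has size at least $s^2/2$. Put
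$$Q=\nu I+\sum_{(i,j)\in\mathcal P}\big(x_iw_{j,\psi_{ij}}^\top+w_{j,\psi_{ij}}x_i^\top\big).$$

At $a=x_i+w_{j,\psi}$, the form $a^\top Qa$ equals $2\nu+2\cos(\psi-\psi_{ij})$ if $(i,j)\in\mathcal P$, and $2\nu$ otherwise. Its maximum over the support is attained exactly at the selected unseen points. These have mass at least $1/(2\Lambda)\ge2\delta'$.

The off-diagonal entries of $Q$ are at most $1$ in absolute value, so $Q$ is diagonally dominant. It is therefore a nonnegative combination of the matrices $bb^\top$ for the $\nu^2$ vectors $b\in\{e_i\}\cup\{e_i\pm e_j:i<j\}$. In the diagonal case, add these as readout nodes, for a total of at most $3\nu^2\le n$ covariates. Lemma E.1 with $\kappa=1$ gives the bound $\Omega(V\log(1/\delta')/\delta')$.

Now suppose $\nu<3$, so that $V=O(1)$. Here the three available covariates suffice. Use the constructions of Section E.1 with $a\in\mathbb R^2$. They fit, since $D\ge3$, except possibly in the soft family with $d=1$. In that case $k\ge3$, and we instead take $X_t=\eta_t$ and $X_i=a_iX_t+\eta_i$ for $i=1,2$, which also satisfies (8).

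Let $\mathcal D$ be uniform on the points $a_\psi=(\sqrt{\cos\psi},\sqrt{\sin\psi})$ for $\Lambda$ distinct angles in $[0,\pi/2]$. If $m\le\Lambda\log\Lambda/4$, then by (9) some angle $\psi_0$ is unseen with probability at least $3/4$. For $Q=\operatorname{diag}(\cos\psi_0,\sin\psi_0)$ we have $a_\psi^\top Qa_\psi=\cos(\psi-\psi_0)$. This is maximized only at $\psi_0$, which has mass $1/\Lambda>\delta'$. Lemma E.1 gives the bound $\Omega(\log(1/\delta')/\delta')$. ∎

## F Finite Sample Bounds

*Proof of Theorem 4.2.* Let $\Xi=X_{-t}\,(RX_{-t}^\top,\ X_t)\in\mathbb R^{n\times(n+1)}$. Assumption 4.1 says that $\mathbb E_\theta\|\Xi\|_F^2\le\sigma^2$. The gradient equals $2\Phi^\top\mathbb E_\theta[\Xi]\,w'$, where $w'=(\Phi f/R,-1)$ has norm at most $\sqrt2$.

Let $\hat\Xi$ be the sample mean of $\Xi$ in one dataset. For all admissible $(\Phi,f)$ at once, the empirical and population gradients differ in norm by at most
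$$\Delta=2\sqrt2\,\|\hat\Xi-\mathbb E_\theta\Xi\|_F,\qquad\text{and}\qquad\mathbb E_\theta\Delta^2\le8\sigma^2/N .$$
Call the dataset *accurate* if $\Delta\le\epsilon/3$. By Markov's inequality, for every $\theta$ this has probability at least $1-72\sigma^2/(N\epsilon^2)\ge1/2$.

Set $Z_i'=Z_{\theta_i}$ if the $i$th dataset is accurate, and $Z_i'=0$ otherwise. These matrices are i.i.d. copies of a random matrix $Z'$. Apply Theorem 3.3 to them, with $\kappa=3/2$ and accuracy $\delta'/2$.

Let $(\Phi,f)\in\hat{\mathcal I}^\epsilon(\Theta_{\rm train})$, and let $(A,u)$ be given by Lemma 3.2. Then $\|AZ_i'u\|\le4\epsilon/3$ for every $i$, whether or not the $i$th dataset is accurate. On the event of Theorem 3.3,
$$\tfrac12\,\mathbb P_\theta\big(g_\theta(\Phi,f)>2\epsilon\big)\le\mathbb P\big(\|AZ'u\|>2\epsilon\big)\le\delta'/2 .$$
This is the claim. ∎

**Remark F.1.** The test in [PSS22] uses the inner product of the empirical gradients $v_1,v_2$ from two halves of a dataset. Suppose both are within $\epsilon/6$ of the true gradient. The identity $4v_1^\top v_2=\|v_1+v_2\|^2-\|v_1-v_2\|^2$ then shows that $v_1^\top v_2\le\epsilon^2$ implies $g_\theta\le4\epsilon/3$. So the proof covers their estimator too, with a larger constant in $N$.

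**Remark F.2.** Theorem 4.2 concerns the pairs that pass the empirical test. One may also want every admissible, exactly invariant pair to pass. If $\|\Xi\|_F\le\sigma$ almost surely, as under the assumptions of [PSS22], McDiarmid's inequality shows that $N=O(\sigma^2\log(2m/\delta)/\epsilon^2)$ makes all $m$ datasets accurate with probability $1-\delta$. Every such pair then passes.
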